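# A Polynomial-Free Proof of the Lanczos Error Bounds for Some Matrix Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ be symmetric positive definite. Gu, Srivastava and Liu used polynomial approximation theory to bound the errors of the Lanczos approximations to $\log(A)\beta$, $\beta^T\log(A)\beta$, $A^{-1/2}\beta$ and $\beta^TA^{-1}\beta$ in exact arithmetic. We prove all four bounds, with smaller constants, by one elementary argument. We apply the Pythagorean theorem to a weighted sum of residuals, once with and once without alternating signs, and then integrate over a shift. No approximation theory, special polynomials or operator concavity is needed.

**Keywords:** matrix logarithm; Lanczos method; Krylov subspace; orthogonal residuals; error bound

**MSC:** 65F60; 65F10; 15A45

## 1. Introduction

The quantities $f(A)\beta$ and $\beta^Tf(A)\beta$ occur throughout scientific computing and statistics. For a large symmetric matrix $A$, they are usually approximated by the Lanczos method [1,2]. In this paper, $\beta\in\mathbb R^n$ is nonzero and $A\in\mathbb R^{n\times n}$ is symmetric positive definite. We write

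$$A=U\operatorname{diag}(\lambda_1,\dots,\lambda_n)U^T,\qquad f(A)=U\operatorname{diag}(f(\lambda_1),\dots,f(\lambda_n))U^T,$$

where $U$ is orthogonal and $\lambda_1\ge\dots\ge\lambda_n>0$, and we set

$$\kappa=\frac{\lambda_1}{\lambda_n},\qquad z_0=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Arithmetic is exact, and $\|\cdot\|$ is the Euclidean norm.

The logarithm is of particular interest because of its use in estimating log-determinants [3,4]. Let $Q_k$ and $S_k$ be the basis and the projected matrix after $k$ Lanczos steps. The main theorem of Gu, Srivastava and Liu ([5], Theorem 1), with its denominators cleared, states that

$$\big\|\log(A)\beta-\|\beta\|Q_k\log(S_k)e_1\big\|\le 2\|\beta\|\,\frac{\sqrt\kappa+1}{k}\,z_0^{k},\tag{1}$$

$$0\le\|\beta\|^2e_1^T\log(S_k)e_1-\beta^T\log(A)\beta\le\|\beta\|^2\,\frac{\sqrt\kappa+1}{k}\,z_0^{2k}.\tag{2}$$

Their proof, the simplest earlier one that we know, has three ingredients. It reduces the Lanczos error to uniform polynomial approximation, truncates the Chebyshev series of the logarithm, and obtains the sign in (2) from an operator Jensen inequality. Their companion bounds for $A^{-1/2}\beta$ and $\beta^TA^{-1}\beta$ also need the Legendre generating function and Bernstein's result on the best approximation of a simple pole.

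Another established approach writes the Lanczos error as an integral of conjugate gradient (CG) errors for shifted systems. See Frommer, Güttel and Schweitzer [6], Chen, Greenbaum, Musco and Musco [7], and the recent near-optimality results [8,9]. We borrow this representation. However, the usual CG bound again rests on Chebyshev polynomials, and its constant is too large to give (2); see Remark 2. Polynomial-free analyses of CG exist [10,11], but they give slower rates. For instance, the factor per step for the squared energy error in [11] is $1-\kappa^{-1/2}$, whereas (2) requires $z_0^2$.

Our contribution is a short polynomial-free proof of a CG estimate with both the required rate and the required constant (Lemma 2). This one estimate replaces all the ingredients of [5] listed above. It gives (1), both sides of (2), and the two companion bounds. The proofs use only elementary linear algebra and calculus, and rely on no cited result.

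Section 2 fixes the notation. Section 3 contains the proofs, Section 4 gives two examples, and Section 5 concludes.

## 2. Lanczos Approximation and Shifted Linear Systems

Let $k\ge1$ be at most the step at which the Lanczos process terminates. For $1\le j\le k$, the process produces a matrix $Q_j$ whose columns are an orthonormal basis of

$$\mathcal K_j=\operatorname{span}\{\beta,A\beta,\dots,A^{j-1}\beta\},$$

with $Q_je_1=\beta/\|\beta\|$, and the positive definite matrix $S_j=Q_j^TAQ_j$. The Lanczos approximations to $f(A)\beta$ and $\beta^Tf(A)\beta$ are

$$\|\beta\|Q_kf(S_k)e_1\qquad\text{and}\qquad\|\beta\|^2e_1^Tf(S_k)e_1.$$

They are exact if $\kappa=1$, and they are homogeneous in $\beta$. In the lemmas and in all proofs, we therefore assume that $\kappa>1$ and $\|\beta\|=1$.

For a shift $t\ge0$, put

$$M=A+tI,\qquad a=\lambda_n+t,\qquad b=\lambda_1+t,\qquad z=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}.$$

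As $t$ increases from $0$ to $\infty$, the number $z$ decreases from $z_0$ to $0$. It satisfies

$$\frac{(1-z)^2}{a}=\frac{(1+z)^2}{b}.\tag{3}$$

We also use the inner product $\langle u,v\rangle_*=u^TM^{-1}v$, whose norm obeys

$$\frac{\|u\|^2}{b}\le\|u\|_*^2\le\frac{\|u\|^2}{a}.\tag{4}$$

The Lanczos (or CG) iterates and residuals for $Mx=\beta$ are

$$x_0=0,\qquad x_j=Q_j(S_j+tI)^{-1}e_1,\qquad r_j=\beta-Mx_j.$$

The error at step $k$ is

$$g(t)=(A+tI)^{-1}\beta-Q_k(S_k+tI)^{-1}e_1=M^{-1}r_k.$$

## 3. Main Results

We begin with two lemmas. The first records the classical orthogonality relations of Hestenes and Stiefel [12].

**Lemma 1.** *For every $t\ge0$:*

*(i) the vectors $r_0,\dots,r_k$ are pairwise orthogonal in the Euclidean inner product;*

*(ii) the vectors $r_0-r_1,\ \dots,\ r_{k-1}-r_k,\ r_k$ are pairwise orthogonal in $\langle\cdot,\cdot\rangle_*$;*

*(iii) $\beta^Tg(t)=\|r_k\|_*^2$.*

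**Proof.** For $j\geq1$, we have $Q_j^TMQ_j=S_j+tI$. Hence $Q_j^Tr_j=e_1-e_1=0$, that is, $r_j\perp\mathcal K_j$. If $i<j$, then $\mathcal K_j$ contains both $r_i$ and $M^{-1}(r_i-r_{i+1})=x_{i+1}-x_i$. Thus $r_i^Tr_j=0$ and $\langle r_i-r_{i+1},r_j\rangle_*=0$, which gives (i) and (ii). Finally, $\beta^Tg(t)=(r_k+Mx_k)^TM^{-1}r_k=\|r_k\|_*^2$, because $x_k\in\mathcal K_k$. $\square$

**Lemma 2.** *For every $t\ge0$,*

$$0\le\beta^Tg(t)\le\Big(\frac1a-\frac1b\Big)z^{2k-1}=\frac1a\Big(\frac{2z^k}{1+z}\Big)^2,\tag{5}$$

*and*

$$\|g(t)\|\le\frac1a\cdot\frac{2z^k}{1+z}.\tag{6}$$

**Proof.** For $w=\pm z$, define

$$\begin{aligned}u_w&=\sum_{j=0}^{k-1}\frac{r_j-r_{j+1}}{w^{j}}+\frac{1+w}{2w^{k}}\,r_k\\&=r_0+(1-w)\bigg(\sum_{j=1}^{k-1}\frac{r_j}{w^{j}}+\frac{r_k}{2w^{k}}\bigg),\end{aligned}$$

where the second line collects the coefficient of each $r_j$. By Lemma 1, the first line is an orthogonal sum for $\langle\cdot,\cdot\rangle_*$, and the second is an orthogonal sum for the Euclidean inner product. Since $\|r_0\|=1$, the Pythagorean theorem gives

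$$\|u_w\|_*^2=P+\frac{(1+w)^2}{4z^{2k}}\|r_k\|_*^2,\qquad\|u_w\|^2=1+(1-w)^2N,$$

where

$$P=\sum_{j=0}^{k-1}\frac{\|r_j-r_{j+1}\|_*^2}{z^{2j}}\qquad\text{and}\qquad N=\sum_{j=1}^{k-1}\frac{\|r_j\|^2}{z^{2j}}+\frac{\|r_k\|^2}{4z^{2k}}$$

do not depend on the sign of $w$. Now compare the two signs using (4). The term $P$ cancels, and so does $N$ by (3):

$$\frac{\|r_k\|_*^2}{z^{2k-1}}=\|u_z\|_*^2-\|u_{-z}\|_*^2\le\frac{\|u_z\|^2}{a}-\frac{\|u_{-z}\|^2}{b}=\frac1a-\frac1b.$$

By Lemma 1(iii), this proves both inequalities in (5). The equality in (5) holds because $1-a/b=4z/(1+z)^2$ by (3). Finally, (6) follows from $\|g(t)\|^2=r_k^TM^{-2}r_k\le\|r_k\|_*^2/a$. $\square$

In the following theorems, $A$ is symmetric positive definite, $\beta\ne0$, and $k\ge1$ is any step up to the termination of the Lanczos process.

**Theorem 1.** *We have*

$$\big\|\log(A)\beta-\|\beta\|Q_k\log(S_k)e_1\big\|\le\|\beta\|\,\frac{\sqrt\kappa+1}{k}\,z_0^k,\tag{7}$$

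*and*

$$0\le\|\beta\|^2e_1^T\log(S_k)e_1-\beta^T\log(A)\beta\le\frac{\|\beta\|^2}{1+z_0}\cdot\frac{\sqrt\kappa+1}{k}\,z_0^{2k}.\tag{8}$$

*In particular, (1) and (2) hold.*

**Proof.** Apply the identity $\log\lambda=\int_0^\infty\big(\frac1{1+t}-\frac1{\lambda+t}\big)\,dt$ to the eigenvalues of $S_k$ and of $A$. Since $Q_ke_1=\beta$, subtraction gives

$$Q_k\log(S_k)e_1-\log(A)\beta=\int_0^\infty g(t)\,dt.$$

The error in (7) is the norm of this vector, and the error in (8) is its inner product with $\beta$.

We take $z$ as the variable of integration. By (3), $a=(\lambda_1-\lambda_n)(1-z)^2/(4z)$, and logarithmic differentiation gives

$$\frac{dt}{a}=-\frac{1+z}{z(1-z)}\,dz.$$

Therefore, by (6) and (5),

$$\int_0^\infty\|g(t)\|\,dt\le\int_0^{z_0}\frac{2z^{k-1}}{1-z}\,dz\le\frac{2z_0^k}{k(1-z_0)},$$

$$0\le\int_0^\infty\beta^Tg(t)\,dt\le\int_0^{z_0}\frac{4z^{2k-1}}{1-z^2}\,dz\le\frac{2z_0^{2k}}{k(1-z_0^2)}.$$

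Since $2/(1-z_0)=\sqrt\kappa+1$, these estimates give (7) and (8). $\square$

**Theorem 2.** *We have*

$$\big\|A^{-1/2}\beta-\|\beta\|Q_kS_k^{-1/2}e_1\big\|\le\frac{2\|\beta\|}{(1+z_0)\sqrt{\lambda_n}}\,z_0^k.\tag{9}$$

**Proof.** By the identity $\lambda^{-1/2}=\frac1\pi\int_0^\infty\frac{dt}{\sqrt t\,(\lambda+t)}$, the error vector equals $\frac1\pi\int_0^\infty t^{-1/2}g(t)\,dt$. The function $2z^k/(1+z)$ increases with $z$. Hence, by (6), the norm of the error is at most

$$\frac{2z_0^k}{1+z_0}\cdot\frac1\pi\int_0^\infty\frac{dt}{\sqrt t\,(\lambda_n+t)}=\frac{2z_0^k}{(1+z_0)\sqrt{\lambda_n}}.\qquad\square$$

**Theorem 3.** *We have*

$$0\le\beta^TA^{-1}\beta-\|\beta\|^2e_1^TS_k^{-1}e_1\le\|\beta\|^2\Big(\frac1{\lambda_n}-\frac1{\lambda_1}\Big)z_0^{2k-1}.\tag{10}$$

**Proof.** Take $t=0$ in (5). $\square$

**Remark 1.** The bounds in [5] are stated for relative errors. To obtain that form, divide (7)–(10) by the norm or absolute value of the quantity being approximated, when it is nonzero. For $\kappa>1$, the resulting bounds are those of ([5], Theorems 1–3) multiplied by

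$$\frac12,\qquad\frac1{1+z_0},\qquad\frac1{1+z_0},\qquad1-\frac1\kappa,$$

respectively. The third comparison uses $(\sqrt\kappa+1)\sqrt{z_0}/\sqrt{\lambda_1-\lambda_n}=1/\sqrt{\lambda_n}$. Thus all three theorems of [5] follow at full strength.

**Remark 2.** The usual CG estimate $\|r_k\|_*\le2z^k\|r_0\|_*$ gives Lemma 2 without the denominators $1+z$. This suffices for (1). In (2), however, the same integration would give the constant $2\sqrt\kappa$ instead of $\sqrt\kappa+1$.

**Remark 3.** Inequality (5) is not new as a statement. It follows from the best polynomial approximation of $1/\lambda$, and it appears in equivalent form inside the proof of ([5], Theorem 3). For $k=1$, it is the Shisha–Mond inequality [13]. To our knowledge, the proof given here is new. It combines two familiar devices: comparing a quadratic form at $x+y$ and $x-y$ for orthogonal $x$ and $y$, which is one way to prove Wielandt's inequality ([14], Section 7.4), and using geometric weights, as in the decay estimates of Combes and Thomas [15].

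## 4. Numerical Examples

The errors in the following two examples can be evaluated in closed form. Neither example is used in the proofs.

**Example 1.** Let $A=\operatorname{diag}(9,1)$, $\beta=(1/2,\sqrt3/2)^T$ and $k=1$. Then $S_1=3$ and $z_0=1/2$. At $t=0$, the vectors in the proof of Lemma 2 are

$$u_{1/2}=(0,2/\sqrt3)^T,\qquad u_{-1/2}=(2,0)^T.$$

They are eigenvectors for the smallest and largest eigenvalues of $A$, so the upper bound in (10) is attained. Table 1 lists all four errors.

**Table 1.** Absolute errors and bounds in Example 1.

| Quantity | Error | Bounds (7)–(10) | Bounds of [5] |
|---|---|---|---|
| $\log(A)\beta$ | $\log3\approx1.099$ | $2$ | $4$ |
| $\beta^T\log(A)\beta$ | $\frac12\log3\approx0.549$ | $2/3$ | $1$ |
| $A^{-1/2}\beta$ | $\sqrt{10}(\sqrt3-1)/6\approx0.386$ | $2/3$ | $1$ |
| $\beta^TA^{-1}\beta$ | $4/9$ | $4/9$ | $1/2$ |

**Example 2.** As in ([5], Example 1), we take translated Chebyshev nodes as eigenvalues. For $0<\zeta<1$, let

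$$\mu_{i,m}=1+\zeta^2-2\zeta\cos\frac{(2i-1)\pi}{2m},\qquad A=\operatorname{diag}(\mu_{1,n},\dots,\mu_{n,n}),\qquad\beta=\frac{(1,\dots,1)^T}{\sqrt n}.$$

For $k\le n$, the Gauss quadrature interpretation of the Lanczos method [1] identifies $e_1^Tf(S_k)e_1$ with the Gauss–Chebyshev rule $\frac1k\sum_{i=1}^kf(\mu_{i,k})$. Since $\prod_{i=1}^m\mu_{i,m}=1+\zeta^{2m}$, the error in (8) equals

$$\frac{\log(1+\zeta^{2k})}{k}-\frac{\log(1+\zeta^{2n})}{n}.$$

As $n\to\infty$, we have $z_0\to\zeta$, and the error tends to a limit of at least $\zeta^{2k}/(2k)$. Hence the order $k^{-1}z_0^{2k}$ in (8) is the correct worst-case order in $k$.

## 5. Concluding Remarks

For symmetric positive definite $A$, the four bounds of [5] follow from two orthogonality relations, one change of sign, and elementary integrals. The rate $z_0$ comes from the cancellation condition (3). The factor $1/k$ for the logarithm comes from integrating a power of $z$. The errors of the two bilinear forms have fixed signs because $\beta^Tg(t)$ is a squared norm.

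Lemma 2 does not involve $f$, so it can also be integrated for other functions that are superpositions of the resolvents $(\lambda+t)^{-1}$ with $t\ge0$. The argument relies on symmetry and exact orthogonality, and we make no claim about nonsymmetric matrices or finite precision arithmetic.

## References

1. Golub, G.H.; Meurant, G. *Matrices, Moments and Quadrature with Applications*; Princeton University Press: Princeton, NJ, USA, 2009.
2. Higham, N.J. *Functions of Matrices: Theory and Computation*; SIAM: Philadelphia, PA, USA, 2008.
3. Ubaru, S.; Chen, J.; Saad, Y. Fast estimation of $\operatorname{tr}(f(A))$ via stochastic Lanczos quadrature. *SIAM J. Matrix Anal. Appl.* **2017**, *38*, 1075–1099.
4. Cortinovis, A.; Kressner, D. On randomized trace estimates for indefinite matrices with an application to determinants. *Found. Comput. Math.* **2022**, *22*, 875–903.
5. Gu, Y.; Srivastava, H.M.; Liu, X. On the Lanczos method for computing some matrix functions. *Axioms* **2024**, *13*, 764.
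6. Frommer, A.; Güttel, S.; Schweitzer, M. Convergence of restarted Krylov subspace methods for Stieltjes functions of matrices. *SIAM J. Matrix Anal. Appl.* **2014**, *35*, 1602–1624.
7. Chen, T.; Greenbaum, A.; Musco, C.; Musco, C. Error bounds for Lanczos-based matrix function approximation. *SIAM J. Matrix Anal. Appl.* **2022**, *43*, 787–811.
8. Schweitzer, M. Near instance optimality of the Lanczos method for Stieltjes and related matrix functions. *SIAM J. Matrix Anal. Appl.* **2025**, *46*; arXiv:2503.04427.
9. Chen, T.; Persson, D. Optimal near-optimality bounds for the Lanczos method for matrix functions. *arXiv* **2026**, arXiv:2608.07160.
10. Karimi, S.; Vavasis, S.A. A unified convergence bound for conjugate gradient and accelerated gradient. *arXiv* **2016**, arXiv:1605.00320.
11. Diakonikolas, J.; Orecchia, L. Conjugate gradients and accelerated methods unified: The approximate duality gap view. *arXiv* **2019**, arXiv:1907.00289.
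12. Hestenes, M.R.; Stiefel, E. Methods of conjugate gradients for solving linear systems. *J. Res. Natl. Bur. Stand.* **1952**, *49*, 409–436.
13. Shisha, O.; Mond, B. Bounds on differences of means. In *Inequalities*; Shisha, O., Ed.; Academic Press: New York, NY, USA, 1967; pp. 293–308.
14. Horn, R.A.; Johnson, C.R. *Matrix Analysis*, 2nd ed.; Cambridge University Press: Cambridge, UK, 2013.
15. Combes, J.M.; Thomas, L. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Commun. Math. Phys.* **1973**, *34*, 251–270.
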